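# Optimal Entrainment of Oscillator Ensembles from the Autocorrelation of the Phase Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the energy needed to entrain an ensemble of oscillators when only the autocorrelation of their phase response curve (PRC) is known. The setting is the averaged phase model under weak periodic 1:1 forcing. Up to absolute constants, the usable power of the PRC is shown to be the largest power carried by a set of harmonics with distinct subset sums. We measure energy in units in which a known PRC with a centered target frequency costs between 1 and 2. For PRCs with $N$ harmonics, the worst-case cost is then $(1+o(1))N/\log N$, and $\lceil\log^4N\rceil$ tones suffice. The leading constant comes from a theorem on multitone signals: every set of $L$ positive integer frequencies supports a unit vector of amplitudes whose peak is at least $(1-o(1))\sqrt{\log L}$ for every choice of phases. If only the degree $N$ and the mean square of a zero-mean PRC are known, the cost is exactly $N^2$.

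## 1. Introduction

A weak periodic stimulus can lock the frequency of a neuron, a circadian clock or a chemical oscillator. The effect of the stimulus is governed by the phase response curve (PRC) of the oscillator [1]. This has made it possible to design waveforms that maximize the locking range [2], or that entrain a given interval of natural frequencies with minimum energy [3, 4].

The solution of Zlotnik and Li [3] has a curious feature. Its energy depends on the PRC $Z$ only through the autocorrelation $Q(\varphi)=\langle Z(\theta+\varphi)Z(\theta)\rangle$. The waveform, however, is built from shifts of $Z$, and so requires the Fourier phases that $Q$ discards. We ask what entrainment costs when the waveform must also be designed from $Q$ alone. The widths of the locking ranges under sinusoidal forcing reveal exactly the harmonics of $Q$. Also, a stimulus that reaches identical cells through different all-pass filters meets effective PRCs that share $Q$ and differ in their phases. Stimuli for uncertain or heterogeneous PRCs have been designed in [5, 6], but to our knowledge the cost of the missing phases has not been studied.

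The problem turns out to concern the smallest peak that a trigonometric polynomial with given amplitudes can have. Signal designers choose phases to make this peak small [7], whereas we need amplitudes for which no phases do so. For unit amplitude vectors of degree $N$, random coefficients give a peak of order at most $\sqrt{\log N}$ [8]. Lacunary frequencies force a peak of that order, but do not identify the constant. Following the work of Pisier [9] and Bourgain [10] on Sidon sets, Rodríguez-Piazza determined, up to constants, the largest expected peak on any given set of frequencies ([11]; see [12, Theorem 3.4]).

In this paper, we prove a weighted form of that theorem, which gives the entrainment energy for every $Q$ up to absolute constants. We then find the leading constant in two regimes. This rests on a covering theorem, which appears to be new: on a suitable sparse subset of $\{1,\dots,N\}$, even the best phases asymptotically reach the peak that random phases give on the whole set. In the unit $E_0$ of Section 2, the worst-case energies for zero-mean PRCs of degree at most $N$ and a centered target are as follows.

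| Information about the PRC | Energy$/E_0$ |
|---|---|
| $Z$ itself [3] | between $1$ and $2$ |
| the autocorrelation $Q$ | $(1+o(1))N/\log N$ |
| the value $Q(0)$ | exactly $N^2$ |

Section 2 recalls the phase model. Section 3 treats an arbitrary autocorrelation, and Section 4 derives sharp results in three cases. Section 5 considers uncertainty in the autocorrelation itself, and Section 6 concludes. The selection and covering lemmas are proved in Appendices A and B. Logarithms are natural, and $C$ denotes an absolute constant that may change between statements.

## 2. Phase models

Consider the phase model $\dot\psi=\omega+Z(\psi)u$ with input $u(t)=v(\Omega t)$. The functions $Z$ and $v$ are $2\pi$-periodic and square integrable, and $\langle\cdot\rangle$ denotes the mean over a period. The energy of the input is $\langle v^2\rangle$. For weak forcing, averaging gives
$$\dot\varphi=\omega-\Omega+\Lambda_v(\varphi),\qquad \Lambda_v(\varphi)=\langle Z(\theta+\varphi)v(\theta)\rangle. \tag{1}$$
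As in [3], an oscillator is *entrained* when (1) has a fixed point. All our results refer to this model and this definition. Every $\omega\in[\omega_1,\omega_2]$ is entrained exactly when
$$\max\Lambda_v\ge\Omega-\omega_1,\qquad \min\Lambda_v\le\Omega-\omega_2. \tag{2}$$
We assume that the largest detuning $\Delta=\max(\Omega-\omega_1,\omega_2-\Omega)$ is positive.

Write
$$Z=z_0+\sum_{n\ge1}\sqrt{2q_n}\cos(n\theta+\beta_n),\qquad v=v_0+\sum_{n\ge1}\sqrt2\,x_n\cos(n\theta+\gamma_n),$$
with $q_n,x_n\ge0$. Then $\langle v^2\rangle=v_0^2+|x|^2$, where $|x|$ is the Euclidean norm, and
$$Q(\varphi)=z_0^2+\sum_n q_n\cos n\varphi,\qquad \Lambda_v(\varphi)=z_0v_0+\sum_n\sqrt{q_n}\,x_n\cos(n\varphi+\beta_n-\gamma_n). \tag{3}$$
We abbreviate $q(A)=\sum_{n\in A}q_n$, and do likewise for other sequences. We assume that $\sigma^2=\sum_nq_n>0$, and take as our unit of energy
$$E_0=\Delta^2/\sigma^2.$$

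Suppose that $Z$ is known and that $\Omega$ is the midpoint of $[\omega_1,\omega_2]$. The minimum energy is then $2\Delta^2/(Q(0)-Q_*)$, where $Q_*=\min Q$ [3]. Since $\sigma^2\le Q(0)-Q_*\le2\sigma^2$, it lies between $E_0$ and $2E_0$.

## 3. Entrainment of an ensemble with a given autocorrelation

Let $\mathcal F_Q$ consist of all oscillators with $\omega\in[\omega_1,\omega_2]$ whose PRC has autocorrelation $Q$. Let $E(Q)$ be the infimum of the energies of the waveforms that entrain all of $\mathcal F_Q$. For a summable sequence $c\ge0$, define the least peak
$$\mu(c)=\inf_\alpha\max_\varphi\sum_n c_n\cos(n\varphi+\alpha_n)\ \ge0.$$
The ensemble contains $-Z$ along with $Z$. Hence (2) holds throughout the ensemble exactly when $\max\Lambda_v\ge\Delta$ for each of its PRCs. By (3), this reads $\mu(\sqrt q\,x)-|z_0v_0|\ge\Delta$, where $\sqrt q\,x$ is the termwise product. It is therefore optimal to take $v_0=0$, and
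$$E(Q)=\frac{\Delta^2}{G(Q)},\qquad G(Q)=\sup_{|x|=1}\mu(\sqrt q\,x)^2. \tag{4}$$
We call $G(Q)$ the *usable power*. A single sinusoid shows that $G(Q)\ge\max_nq_n$.

A *relation* on a finite set $A$ of positive integers is a nonzero $\epsilon\in\{0,\pm1\}^A$ with $\sum\epsilon_nn=0$. We write $\#\epsilon$ for the number of nonzero entries of a sign vector. A set with no relations is *quasi-independent*, which is equivalent to having distinct subset sums. We will compare $G(Q)$ with
$$D(Q)=\sup\{q(A):A\text{ is finite and quasi-independent}\}.$$

The lower bound uses a classical Riesz product. Let $A$ be quasi-independent, and put $\theta_n=n\varphi+\alpha_n$ and $R=\prod_{n\in A}(1+\frac12\cos\theta_n)$. Let $R_n$ be this product without its $n$th factor. Quasi-independence gives $\langle R\rangle=\langle R_n\rangle=1$ and $\langle R_n\cos\theta_n\rangle=0$, so
$$\langle R\cos\theta_n\rangle=\tfrac14\big(1+\langle R_n\cos2\theta_n\rangle\big).$$
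Summing over the $\epsilon\in\{0,\pm1\}^{A\setminus\{n\}}$ with $\sum\epsilon_mm=2n$, we have
$$|\langle R_n\cos2\theta_n\rangle|\le\sum4^{-\#\epsilon}\le\tfrac12\sum2^{-\#\epsilon}\le\tfrac12.$$
The last step holds because the last sum is a Fourier coefficient of $\prod_{m\in A\setminus\{n\}}(1+\cos m\varphi)$, which is nonnegative with mean one. Averaging against $R$ now gives $\mu(c)\ge c(A)/8$ for every $c$ supported on $A$. Taking $x_n=\sqrt{q_n/q(A)}$ on $A$ yields $G(Q)\ge D(Q)/64$.

For the upper bound, note that $\mu$ is Lipschitz in the $\ell^1$ norm. It therefore suffices to consider a finitely supported unit vector $x$. Let the $\alpha_n$ be independent and uniform, and let $\varphi_*$ be a measurably chosen maximizer of $\sum\sqrt{q_n}x_n\cos(n\varphi+\alpha_n)$. On the support of $x$, define
$$\mathbb E\,e^{i(n\varphi_*+\alpha_n)}=m_ne^{i\tau_n},\qquad m_n\in[0,1].$$
Put $m_n=0$ elsewhere, and let $p_n=m_n^2$. The least peak is at most the expected peak, so
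$$\mu(\sqrt q\,x)^2\le\Big(\sum\sqrt{q_n}\,x_nm_n\Big)^2\le\sum q_np_n. \tag{5}$$

The $p_n$ are controlled by an elementary instance of the duality for random Fourier series [13]. For real $t_n$ on the support of $x$,
$$\sum t_nm_n\cos n\varphi=\mathbb E\sum t_n\cos\big(n(\varphi+\varphi_*)+\alpha_n-\tau_n\big).$$
Let $\mathcal J$ be a convex, translation-invariant functional. Apply Jensen's inequality, remove the shift $\varphi_*$, and note that $\alpha-\tau$ is uniform. This gives
$$\mathcal J\Big[\sum t_nm_n\cos n\varphi\Big]\le\mathbb E\,\mathcal J\Big[\sum t_n\cos(n\varphi+\alpha_n)\Big]. \tag{6}$$
Take $\mathcal J[f]=\langle e^f\rangle$, with $t_n=tm_n$ on a set $S$ and $t_n=0$ elsewhere. Since $\mathbb Ee^{s\cos\alpha}\le e^{s^2/4}$, we obtain
$$\Big\langle\exp\Big(t\sum_{n\in S}p_n\cos n\varphi\Big)\Big\rangle\le e^{t^2p(S)/4}\qquad\text{for all }S\text{ and all }t>0. \tag{7}$$
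Lemma A in Appendix A shows that (7) implies $\sum q_np_n\le C\,D(Q)$. With (5), this proves the following.

**Result 1.** *For every nonconstant autocorrelation $Q$,*
$$\tfrac1{64}D(Q)\le G(Q)\le C\,D(Q).$$
*Thus $E(Q)$ is within absolute constant factors of $\Delta^2/D(Q)$.*

A waveform that is optimal up to a constant factor is obtained from any PRC of the ensemble. One deletes all harmonics outside a quasi-independent set of nearly maximal power, and rescales.

For example, spread the power of a zero-mean PRC equally over either $\{1,3,9,\dots,3^{N-1}\}$ or $\{1,3,5,\dots,2N-1\}$. Both choices have $Q(0)=-Q_*=\sigma^2$, so they cost the same when $Z$ is known. The first set is quasi-independent, so $E(Q)\le64E_0$. A quasi-independent subset of the second with $k$ elements satisfies $2^k\le N^2+1$, so $E(Q)$ is at least of order $E_0N/\log N$.

## 4. Sharp energy laws

We first need the Salem–Zygmund bound [8] with its correct leading constant. Let $f=\sum_{n\le K}y_n\cos(n\varphi+\alpha_n)$, where $|y|=1$ and the phases are independent and uniform. Since $f$ is periodic and vanishes somewhere, for $\lambda>0$ we have
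$$e^{\lambda\max f}\le1+\pi\lambda\langle|f'|e^{\lambda f}\rangle.$$
Fix $\varphi$. Changing the sign of one angle $n\varphi+\alpha_n$ preserves $f(\varphi)$, so the cross terms in $\mathbb E[f'^2e^{\lambda f}]$ vanish. This expectation is thus at most $K^2\,\mathbb Ee^{\lambda f}$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\,e^{\lambda\max f}\le(1+\pi\lambda K)e^{\lambda^2/4}. \tag{8}$$
Put $s_K=\log K+\frac12\log(1+\log K)+3$ and $\lambda=2\sqrt{s_K}$. Since $s_K\le3(1+\log K)$ and $1+2\pi\sqrt3<e^3$, we have $1+\pi\lambda K\le e^{s_K}$. Jensen's inequality then gives $\mathbb E\max f\le\sqrt{s_K}$.

Now apply (6) with $\mathcal J[f]=\max f$, taking $t_n=m_n$ for $n\le K$ and $t_n=0$ otherwise. The left side is $\sum_{n\le K}p_n$, and the right side is at most $(s_K\sum_{n\le K}p_n)^{1/2}$. Hence
$$\sum_{n\le K}p_n\le s_K\qquad\text{for every }K\ge1. \tag{9}$$

The matching lower bound is Lemma B in Appendix B. For large $L$, every set of $L$ positive integers has a subset $A$ of size $k=\lceil\log^4L\rceil$ with
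$$\mu(k^{-1/2}\mathbf 1_A)^2\ge\log L-C(\log\log L)^2. \tag{10}$$

### Case I: A sparse multitone attains the worst-case cost for $N$ harmonics

Suppose that at most $N$ of the $q_n$ are nonzero, where $N$ is large, and normalize so that $\sigma^2=N$. If some $q_n\ge\log N$, a sinusoid gives $G(Q)\ge\log N$.

Otherwise let $S=\{n:q_n\ge1-1/\log N\}$. Then
$$N\le|S|\log N+N(1-1/\log N),$$
so $N/\log^2N\le|S|\le N$. Choose $A\subset S$ as in (10), and put $x_n=(kq_n)^{-1/2}$ on $A$. Then $|x|^2\le(1-1/\log N)^{-1}$, and therefore
$$G(Q)\ge\log N-C(\log\log N)^2.$$
For the flat spectrum $q_1=\dots=q_N=1$, inequalities (5) and (9) give $G(Q)\le s_N$. The two bounds agree to leading order.

**Result 2.** *As $N\to\infty$, the supremum of $E(Q)/E_0$ over autocorrelations with at most $N$ nonzero harmonics is*
$$\frac{N}{\log N+O((\log\log N)^2)}.$$
*The flat spectrum on $\{1,\dots,N\}$ has this cost. For every such $Q$, the upper bound is achieved by a zero-mean waveform with at most $\lceil\log^4N\rceil$ tones.*

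For the flat spectrum with $z_0=0$, the transition is abrupt. Fix $0<\varepsilon<1$ and a waveform of energy at most $(1-\varepsilon)E_0N/\log N$. Consider an oscillator of detuning $\pm\Delta$ whose phases $\beta_n$ are independent and uniform, and put $y^2=\log N/(1-\varepsilon)$. By (8) with $\lambda=2y$, it is entrained with probability at most $(1+2\pi yN)e^{-y^2}$, which tends to zero. Yet for large $N$, energy $(1+\varepsilon)E_0N/\log N$ entrains every member of the ensemble.

### Case II: In a nonincreasing spectrum, the $n$th harmonic is discounted by $1/n$

Suppose that $q_1\ge q_2\ge\cdots$, and put $H=\sum q_n/n$ and $h_K=\sum_{n\le K}1/n$. Summation by parts in (5), together with (9), gives
$$G(Q)\le\sum_K(q_K-q_{K+1})s_K,\qquad\text{while}\qquad H=\sum_K(q_K-q_{K+1})h_K.$$
Since $s_K\le3+\frac32\log K\le3h_K$, we have $G(Q)\le3H$. Since also $s_K\le(1+\varepsilon)h_K+C_\varepsilon$, we have $G(Q)\le(1+\varepsilon)H+C_\varepsilon q_1$.

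For a first lower bound, let $A$ consist of powers of $3$. Balanced ternary expansions are unique, so $\prod_{m\in A}(1+\cos\theta_m)$ has mean one and inner product $\frac12$ with each $\cos\theta_n$, $n\in A$. As in Section 3, it follows that $G(Q)\ge\frac14\sum_{j\ge0}q_{3^j}$. This is at least $H/6$, because $\sum_{3^j\le n<3^{j+1}}1/n\le\frac32$.

For the sharp lower bound, choose $A\subset\{1,\dots,L\}$ as in (10), and put $\nu=\mu(k^{-1/2}\mathbf 1_A)$ and $d=Lk$. The sets $d^jA$ are disjoint. Let $c$ equal $k^{-1/2}q_{d^{j+1}}$ on $d^jA$ for $0\le j<J$, and put $W=\sum_{j=1}^Jq_{d^j}$. By monotonicity, $c=\sqrt q\,x$ for some $x$ with $|x|^2\le W$.

Whatever its phases, a polynomial with amplitudes $c$ has the form
$$\sum_{0\le j<J}q_{d^{j+1}}f_j(d^j\varphi),\qquad \max f_j\ge\nu,\qquad|f_j'|\le L\sqrt k.$$
Let $\xi_{J-1}$ maximize $f_{J-1}$. Going downward in $j$, choose a solution of $d\,\xi_j\equiv\xi_{j+1}\pmod{2\pi}$ within $\pi/d$ of a maximizer of $f_j$. At $\varphi=\xi_0$, each $f_j(d^j\varphi)$ is at least $\nu-\pi/\sqrt k\ge\nu-1$. Thus $\mu(c)\ge(\nu-1)W$, and $G(Q)\ge(\nu-1)^2W$.

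Let $J\to\infty$, and use $H\le(1+\log d)\sum_{j\ge0}q_{d^j}$. We obtain
$$G(Q)\ge\frac{(\nu-1)^2}{1+\log d}\,H-(\nu-1)^2q_1.$$
By (10), the coefficient of $H$ exceeds $1-\varepsilon$ when $L$ is large enough in terms of $\varepsilon$.

**Result 3.** *If $q_1\ge q_2\ge\cdots$ and $H=\sum q_n/n$, then $H/6\le G(Q)\le3H$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $Q$, such that*
$$|G(Q)-H|\le\varepsilon H+C_\varepsilon q_1.$$
*In particular, $E(Q)=(1+o(1))\Delta^2/H$ for such spectra as $q_1/H\to0$.*

### Case III: A sinusoid is optimal when the first harmonic dominates

Suppose that $\sum_{n\ge2}n^2q_n\le4q_1$. Given $|x|=1$, choose $\alpha_1=0$ and $\alpha_n=\pi$ for $n\ge2$. By the Cauchy–Schwarz inequality, the resulting function is at most the square root of
$$q_1(\cos\varphi)_+^2+\sum_{n\ge2}q_n(-\cos n\varphi)_+^2,$$
where the subscript denotes the positive part. If $\cos\varphi\le0$, this expression is at most $\sum_{n\ge2}q_n\le q_1$. If $|\varphi|\le\pi/2$, then
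$$-\cos n\varphi=2\sin^2(n\varphi/2)-1\le|\sin(n\varphi/2)|\le\tfrac n2|\sin\varphi|,$$
and the expression is at most $q_1\cos^2\varphi+q_1\sin^2\varphi=q_1$. Hence $G(Q)\le q_1$.

**Result 4.** *If $\sum_{n\ge2}n^2q_n\le4q_1$, then $E(Q)=\Delta^2/q_1$, and a sinusoid at the target frequency is optimal.*

## 5. Robustness to uncertainty in the autocorrelation

Suppose now that we know only that $Z$ has zero mean, degree at most $N$, and $\langle Z^2\rangle=\sigma^2$. The mean of $v$ and its harmonics above $N$ have no effect. Each of $x_1,\dots,x_N$ must be positive, since the PRC may be a pure harmonic.

By (3), the interaction functions of the ensemble are the polynomials $\Lambda=\sum_{n=1}^Nc_n\cos(n\varphi+\alpha_n)$ with $\sum c_n^2/x_n^2=\sigma^2$. After rescaling $\Lambda$, we find that $v$ entrains the ensemble exactly when
$$\sum_{n=1}^N\frac{c_n^2}{x_n^2}\le\frac1{E_0}\quad\text{for every zero-mean }\Lambda\text{ of degree at most }N\text{ with }\max\Lambda=1. \tag{11}$$

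Let $b_n=1-n/(N+1)$, so that $\sum_{n=1}^N2b_n=N$. The Fejér kernel $1+\sum2b_n\cos n\varphi$ has minimum zero, so (11) applies to $\Lambda=-\sum2b_n\cos n\varphi$. Therefore
$$N^2\le\Big(\sum_{n=1}^N x_n^2\Big)\Big(\sum_{n=1}^N\frac{4b_n^2}{x_n^2}\Big)\le\frac{\langle v^2\rangle}{E_0}.$$
Equality throughout requires that $x_n^2=2Nb_nE_0$ for $n\le N$ and that $v$ have no other components.

These amplitudes do satisfy (11). Indeed, if $\max\Lambda=1$, the Fejér–Riesz theorem gives $1-\Lambda=|\sum_{j=0}^Na_je^{ij\varphi}|^2$. The numbers $w_j=|a_j|^2$ sum to one, and
$$c_n^2=4\Big|\sum_{j=0}^{N-n}a_{j+n}\overline{a_j}\Big|^2\le4(N+1)b_n\sum_{j=0}^{N-n}w_{j+n}w_j.$$
Since $\sum w_j^2\ge1/(N+1)$, it follows that
$$E_0\sum_n\frac{c_n^2}{x_n^2}\le\frac{2(N+1)}N\sum_{i<j}w_iw_j=\frac{N+1}N\Big(1-\sum_jw_j^2\Big)\le1.$$

**Result 5.** *The minimum energy that entrains every oscillator with $\omega\in[\omega_1,\omega_2]$ and a zero-mean PRC of degree at most $N$ and mean square $\sigma^2$ is exactly $N^2E_0$. The optimal waveforms are precisely*
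$$v(\theta)=2\sqrt{NE_0}\sum_{n=1}^N\sqrt{1-\frac n{N+1}}\,\cos(n\theta+\gamma_n),$$
*with arbitrary phases $\gamma_n$.*

## 6. Conclusions

The autocorrelation of a PRC determines the minimum entrainment energy, but it does not suffice to attain that energy. Without the Fourier phases, the cost depends on the additive relations among the harmonics, and a nearly optimal stimulus uses harmonics that have none. The loss is bounded when one harmonic carries a fixed share of the power. It grows as $N/\log N$ for a flat spectrum on the first $N$ harmonics.

These conclusions concern the averaged model and periodic inputs. We have not optimized the constant in Result 1, and the sparse waveforms of Result 2 come from a probabilistic argument that needs large $N$. Explicit frequency sets with the same leading constant would be useful, as would a treatment of PRCs whose phases are partially known.

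## Appendix A. Selection of quasi-independent harmonics

The argument combines Pisier's random selection [9] with Bourgain's method of merging sets whose sizes grow geometrically [10].

**Lemma A.** *If a finitely supported sequence $p_n\in[0,1]$ satisfies (7), then $\sum q_np_n\le C\,D(Q)$.*

*Proof.* We first prove the following claim for a large absolute constant $\kappa$. Let $S_1,\dots,S_J$ be disjoint finite sets such that the numbers $M_j=p(S_j)/100$ satisfy $M_1\ge\kappa$ and $M_{j+1}\ge\kappa M_j$. Then some quasi-independent set contains at least $M_j/4$ elements of each $S_j$.

*Selection.* Put each $n\in S_j$ into $A_j$ independently with probability $p_n/100$. By Chebyshev's inequality,
$$M_j/2\le|A_j|\le2M_j\quad\text{for all }j, \tag{12}$$
except with probability at most $\sum_j4/M_j$.

Let $Y_j$ be the set of integers $\sum_{k\ne j}\sum_{n\in A_k}y_nn$, where $y_n\in\mathbb Z$ and
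$$\sum_{n\in A_k}|y_n|\le2M_j^2/M_k\quad\text{for each }k\ne j.$$
This set is symmetric and independent of $A_j$.

For positive integers $a$ and $b$, put $u=\min(a,b)$ and $w=\max(a,b)$. The number of vectors in $\mathbb Z^a$ with $\ell^1$ norm at most $b$ is at most $2^u\binom{a+b}u\le(4ew/u)^u$. The last bound increases with $u$ and with $w$, and the count is $1$ if $a$ or $b$ is zero. Put $\rho_k=\max(M_k/M_j,M_j/M_k)\ge\kappa^{|k-j|}$. Under (12), the block $A_k$ has $u\le2M_j/\rho_k$ and $w\le2M_j\rho_k$. For large $\kappa$ this gives
$$\log|Y_j|\le2M_j\sum_{k\ne j}\frac{\log(4e\rho_k^2)}{\rho_k}\le\frac{M_j}{10}.$$

Call a sign vector $\epsilon$ supported in $A_j$ *long* if $\#\epsilon\ge M_j/4$. Fix an integer $s$, and put $t=e/50$. The expected number of long vectors with $\sum\epsilon_nn=s$ is at most
$$e^{-M_j/4}\sum_{\substack{\epsilon\in\{0,\pm1\}^{S_j}\\ \sum\epsilon_nn=s}}\ \prod_{\epsilon_n\ne0}\frac{tp_n}2\le e^{-M_j/4}\Big\langle\prod_{n\in S_j}(1+tp_n\cos n\varphi)\Big\rangle\le e^{-0.17M_j}.$$
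The first inequality bounds a Fourier coefficient of a nonnegative function by its mean. The second uses (7) and $25t^2<0.08$.

By independence, the probability that (12) holds and some long vector in $A_j$ has its sum in $Y_j$ is at most $e^{-0.07M_j}$. Since $M_j\ge\kappa^j$, for large $\kappa$ we can fix sets $A_j$ that satisfy (12) and for which this happens for no $j$.

*Deletion.* Given a relation on $\bigcup_kA_k$, let $d_k$ count its nonzero entries in $A_k$. Say that it has *type* $j$ if $d_jM_j=\max_kd_kM_k$. In that case $d_j\ge1$ and $d_k\le d_jM_j/M_k$ for all $k$.

For each $j$, take a maximal family of relations of type $j$ whose supports are disjoint within $A_j$. Let $U_j$ be the part of $A_j$ covered by these supports. The sum of the family has entries $\pm1$ on $U_j$ and vanishes on the rest of $A_j$. On every other $A_k$, its $\ell^1$ norm is at most $|U_j|M_j/M_k\le2M_j^2/M_k$. Thus a signed sum of all the elements of $U_j$ lies in $Y_j$, and so $|U_j|<M_j/4$.

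A relation on $\bigcup_j(A_j\setminus U_j)$ would have some type $j$, and could be added to the $j$th family. This union is therefore quasi-independent, and the claim follows from (12).

*Summation.* Let $\bar q=\max_nq_n\le D(Q)$. For $i\ge0$, let $T_i$ consist of the $n$ in the support of $p$ with $2^{-i-1}\bar q<q_n\le2^{-i}\bar q$, and put $P_i=p(T_i)$. Scan $i=0,1,\dots$. Keep the first index with $P_i\ge100\kappa$. After that, keep an index whenever $P_i$ is at least $\kappa$ times the value at the last kept index.

The levels before the first kept index, or all levels if none is kept, contribute at most $200\kappa\bar q$ to $\sum q_np_n$. The discarded levels that follow a kept index $i$, up to the next kept index, contribute at most $\kappa2^{-i}\bar qP_i$. Hence
$$\sum q_np_n\le200\kappa\bar q+(1+\kappa)\sum_{i\text{ kept}}2^{-i}\bar qP_i.$$
The claim, applied to the kept sets $T_i$, bounds the last sum by $800D(Q)$. ∎

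## Appendix B. Multitones whose peak no phases can reduce

**Lemma B.** *There are absolute constants $L_0$ and $C$ with the following property. Every set $S$ of $L\ge L_0$ positive integers contains distinct $n_1,\dots,n_k$, with $k=\lceil\log^4L\rceil$, such that for all phases $\alpha_1,\dots,\alpha_k$,*
$$\max_\varphi\frac1{\sqrt k}\sum_{l=1}^k\cos(n_l\varphi+\alpha_l)\ge\sqrt{\log L-C(\log\log L)^2}.$$

We build a covering code for the torus of phases from very few generators. We then choose the frequencies so that the curve $\varphi\mapsto(n_l\varphi)_l$ passes close to every codeword. The repeated squaring of the uncovered measure is borrowed from the theory of lattice coverings and covering codes [14, 15]. The second-moment treatment of random dilations follows [16].

*Proof.* Throughout, $L$ is large. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure, and define
$$r=\lceil2\log_2k\rceil,\qquad P=\lfloor Lk^{-2r-4}\rfloor,\qquad t=\sqrt{\log(P/k^3)}.$$
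Then $t^2=\log L-O((\log\log L)^2)$. The function $F(\alpha)=k^{-1/2}\sum_l\cos\alpha_l$ is $\sqrt k$-Lipschitz for the maximum distance on $\mathbb T^k$. Let $V=\{F\ge t\}$.

We use Cramér's theorem [17, §XVI.7]. For a standardized sum of $k$ independent copies of a bounded nonconstant variable, the tail probability at $y$ is asymptotic to the Gaussian tail when $y\to\infty$ and $y=o(k^{1/6})$. Here $F$ has variance $\frac12$ and $t\le k^{1/8}$, so
$$|V|=(1+o(1))\frac{e^{-t^2}}{2\sqrt\pi\,t}\ge\frac{e^{-t^2}}k=\frac{k^2}P.$$
We also use a consequence of Chebyshev's inequality twice. If the probabilities of pairwise independent events sum to at least $k^2$, then the probability that none occurs is at most $k^{-2}$.

*Covering the phases.* Let $g_0,\dots,g_r$ be independent and uniform in $\mathbb T^k$, and define
$$\mathcal C_i=\{jg_0+e_1g_1+\dots+e_ig_i:\ j\in\{0,\dots,P-1\},\ e_1,\dots,e_i\in\{0,1\}\}.$$
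Let $U_i$ be the set of $\alpha$ for which $\alpha+\mathcal C_i$ misses $V$, and let $u_i$ be its measure.

For an independent uniform $\alpha$, the points $\alpha+jg_0$ are uniform and pairwise independent, so $\mathbb Eu_0\le k^{-2}$. For $i\ge1$ we have $U_i=U_{i-1}\cap(U_{i-1}-g_i)$, so
$$\mathbb E[u_i\mid g_0,\dots,g_{i-1}]=u_{i-1}^2.$$
By Markov's inequality, except with probability $(r+2)/k$, we have $ku_0\le\frac12$ and $ku_i\le(ku_{i-1})^2$ for $1\le i\le r$. Then
$$u_r\le2^{-2^r}\le2^{-k^2}<k^{-2k}.$$
The last quantity is the measure of a cube of half-side $\pi/k^2$, so no such cube lies in $U_r$. Hence, for *every* $\alpha\in\mathbb T^k$,
$$\max_{w\in\mathcal C_r}F(\alpha+w)\ge t-\pi k^{-3/2}. \tag{13}$$

*Choosing the frequencies.* Let $\varphi_0,\dots,\varphi_r$ be uniform in $\mathbb T$, independent of each other and of the $g_i$. Say that $n\in S$ *matches* the coordinate $l$ if
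$$\operatorname{dist}(n\varphi_0,g_{0,l})\le\frac\pi{Pk^2},\qquad \operatorname{dist}(n\varphi_i,g_{i,l})\le\frac\pi{k^2}\quad(1\le i\le r).$$
This event has probability $P^{-1}k^{-2r-2}\ge k^2/L$. For $n\ne n'$, the pair $(n\varphi_i-g_{i,l},\,n'\varphi_i-g_{i,l})$ is uniform on $\mathbb T^2$, independently for different $i$. For fixed $l$, the matching events are therefore pairwise independent. Thus every coordinate $l$ has a match $n_l$, except with probability $1/k$.

If one integer matches two coordinates $l$ and $l'$, then $\operatorname{dist}(g_{0,l},g_{0,l'})\le2\pi/(Pk^2)$. This occurs for some pair with probability at most $1/P$. Since $(r+3)/k+1/P<1$, we can fix an outcome in which (13) holds and all coordinates have distinct matches.

Given $w=jg_0+\sum e_ig_i\in\mathcal C_r$, put $\varphi=j\varphi_0+\sum e_i\varphi_i$. Then $\operatorname{dist}(n_l\varphi,w_l)\le(r+1)\pi/k^2$ for every $l$. By (13), for every $\alpha$,
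$$\max_\varphi\frac1{\sqrt k}\sum_l\cos(n_l\varphi+\alpha_l)\ge t-(r+2)\pi k^{-3/2}\ge t-\frac1k.$$
Since $(t-1/k)^2\ge t^2-1$, the lemma follows. ∎
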